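# WHAT IS SWITCHING WORTH? EXACT TIME-TO-ACCURACY OF FIRST/SECOND-ORDER SCHEDULES IN DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node in a decentralized method can take a cheap first-order (FO) step or an expensive second-order (SO) step. Selectors that switch between the two have been evaluated by their time-to-accuracy (TTA) against particular baselines. We ask what switching is worth when every schedule of modes is run by the best algorithm it permits. For high-dimensional quadratics with independently rotated local Hessians, we determine the optimal error of every schedule exactly. It is the probability that the schedule fails to serve an explicit random itinerary through the network. The result allows node-dependent modes, asynchrony, delays and arbitrary nonlinear messages.

For synchronized rounds in which SO costs $C$ times as much as FO, we obtain three sharp answers. On isotropic Gaussian ridge regression with equal sample sizes, switching gains nothing. With unequal sample sizes it gains strictly at the break-even cost, and the supremum of the speedup is $2C/(C+1)$. Over general spectra the supremum is $C$.

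## 1 INTRODUCTION

TTA-GT (Anonymous, 2027) lets each node of a gradient tracking method choose online between a gradient direction and a damped local Newton direction. A node scores each mode by its predicted number of remaining rounds times its time per round. Experiments show lower TTA than with either mode held fixed in most settings, and the analysis shows that safeguarded switching preserves linear convergence.

These comparisons do not identify the source of the gain. A switching method may beat two baselines because the baselines use their rounds poorly, or because a mixed schedule makes information available sooner. The score also treats progress per round as a property of the current mode, although an SO step may change what later FO steps can achieve.

Separating these effects requires the optimal error of each schedule. Bounds that lose a constant in the exponent are insufficient, because the gain may itself be a constant. The main difficulty is the interaction of the modes. During an SO step a node sees its whole Hessian and can store information about it. Its later gradient queries therefore fall outside the usual oracle lower bounds.

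In this paper, we solve the problem for randomly rotated quadratics. First, we give an exact formula for the optimal error of any schedule, together with an algorithm that attains it. We then show that, for nodes with a common spectrum, an SO round restarts the optimal first-order error curve. The correct TTA score therefore belongs to a block of rounds. Finally, we determine the largest possible gain from switching, both for ridge regression and for general spectra.

## 2 RELATED WORK

**Hybrid methods.** DANE uses local solves in every round (Shamir et al., 2014). DISH lets nodes use different update types (Niu & Wei, 2024), and TTA-GT selects them online. These works analyze specific algorithms. We know of no earlier determination of the optimal error of a mixed schedule.

**Lower bounds.** Arjevani & Shamir (2015) and Scaman et al. (2017) prove multi-round bounds, up to constants, under span assumptions. The former also ask about the role of local computation cost. Tyurin & Richtárik (2024) study wall-clock complexity with stochastic gradients. For a single matrix, randomized query bounds appear in Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026). Our bound is exact, uses no span assumption, and permits queries to be interleaved with full access to the local matrix.

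Its proof combines three known ideas: Haar conditioning, as in the reduction of adaptive queries to Krylov spaces by Chewi et al.; the pointer-chasing induction of Nisan & Wigderson (1993); and the removal of stored advice by running many instances (Aaronson, 2005; Chung et al., 2020).

**Average-case methods.** Pedregosa & Scieur (2020) derive optimal first-order methods from a spectral density. Montanari & Wu (2022) and Dudeja et al. (2024) prove optimality of message passing within classes of iterative estimators. Our damping equations are those of free subordination (Biane, 1998), and the alternating resolvent expansion is due to Haagerup (1997); see also Lehner (2001). With two nodes and only SO steps, our algorithm is the expectation consistent iteration with fixed precisions (Fletcher et al., 2016). Memory AMP also replaces a resolvent by matrix-vector products with memory (Liu et al., 2022).

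## 3 PROBLEM SETUP

### 3.1 Decentralized Quadratic Model

There are $n\ge2$ nodes with objectives $f_i(x)=\frac12x^\top H_ix-b_i^\top x$ on $\mathbb R^d$. Their average is minimized at
$$x^\star=H^{-1}b,\qquad H=\sum_iH_i,\qquad b=\sum_ib_i .$$

**Assumption 1 (Random local curvature).** *We have $H_i=R_i\Lambda_iR_i^\top$, where $R_i$ is Haar orthogonal and $b_i$ is uniform on $\{\pm d^{-1/2}\}^d$. The $2n$ inputs $R_i,b_i$ are independent. Each $\Lambda_i$ is a known diagonal matrix with entries in $[m,L]$, where $m>0$. Its empirical spectral law converges to a law $\nu_i$ that is not a point mass.*

We let $d\to\infty$ with the number of nodes, the laws $\nu_i$ and the schedule fixed.

### 3.2 Operations and Schedules

Each node begins with a *read*, which records $b_i$. It then performs a finite sequence of operations, each marked FO or SO. A *schedule* $\sigma$ consists of these sequences, an output event, and a strict partial order $\prec$ extending the order at each node. Reads are minimal elements. The relation $o\prec o'$ means that the record of $o$ is available when $o'$ starts. For example, with shortest-path delays $\tau_{ij}$, an operation at $i$ precedes one at $j$ if it finishes at least $\tau_{ij}$ before the latter starts.

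An *algorithm with schedule $\sigma$* specifies a record of at most $B$ bits for every operation.

- An **FO operation** at node $i$ chooses up to $Q$ points from the preceding records and evaluates $\nabla f_i$ at them. It records any function of the answers and the preceding records.
- An **SO operation** at node $i$ records any function of $H_i$ and the preceding records.

The output $\hat x$ is any function of the records preceding the output event. All maps are measurable and may use shared randomness. Finite-precision gradient tracking with either direction of TTA-GT fits this model, with Hessian probes counted as SO operations.

### 3.3 Runtime Model and Switching Gain

Our general theorem holds for any schedule. To measure the gain from switching we use *synchronized rounds*. Every node performs one operation per round, and all earlier records are available to it.

A round takes time $1$ if all nodes use FO, and time $C>1$ otherwise. An SO operation can simulate an FO operation, so we may assume that all nodes use the same mode in each round.

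Let $\mathcal E(\sigma)$ be the optimal limiting value of $\|\hat x-x^\star\|^2/\|x^\star\|^2$, which Theorem 1 identifies. Define
$$\beta^\star=\liminf_{T\to\infty}\frac1T\max_{\sigma:\ \mathrm{time}(\sigma)\le T}\ln\frac1{\mathcal E(\sigma)} .$$
Define $\beta_{\rm FO}$ and $\beta_{\rm SO}$ in the same way using only one mode. An exponent $\beta$ corresponds to a TTA of $\beta^{-1}\ln(1/\epsilon)$ at small relative squared error $\epsilon$. The *switching gain* is
$$\mathcal G=\frac{\beta^\star}{\max\{\beta_{\rm FO},\beta_{\rm SO}\}} .$$

## 4 METHOD

### 4.1 Damping and Local Depth

Choose $\mu_1,\dots,\mu_n,h>0$ such that
$$\int\frac{d\nu_i(\lambda)}{\lambda+\mu_i}=\frac1h\quad\text{for all }i,\qquad \sum_i\mu_i=(n-1)h. \tag{1}$$
Set
$$u_i(\lambda)=\frac h{\lambda+\mu_i}-1,\qquad v_i=\int u_i^2\,d\nu_i,\qquad w_i=\frac{v_i}{1+v_i},\qquad q=\sum_iw_i .$$

**Lemma 1.** *Equation (1) has a positive solution, and every positive solution gives $q<1$.*

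Let $p_{i0}=1,p_{i1},\dots$ be the orthonormal polynomials of $\nu_i$, with positive leading coefficients. This list is finite if $\nu_i$ has finite support. Since $u_i$ has mean zero,
$$u_i=\sum_{j\ge1}c_{ij}p_{ij}\ \text{ in }L^2(\nu_i),\qquad \sum_{j\ge1}c_{ij}^2=v_i .$$
Write $u_{i,r}=\sum_{1\le j\le r}c_{ij}p_{ij}$. One damped Newton solve applies $u_i(H_i)$ to a vector, while $r$ successive gradient evaluations apply $u_{i,r}(H_i)$.

### 4.2 Itineraries

An *itinerary* is a list
$$\omega=\big(i_0;(i_1,j_1),\dots,(i_k,j_k)\big),\qquad k\ge0 .$$
It has an origin $i_0$ and $k$ *stops*. Stop $l$ is at node $i_l$ and has *depth* $j_l\ge1$. Consecutive stops are at different nodes, although the first stop may be at the origin.

The *random itinerary* is generated as follows.

1. The origin is uniform.
2. The first stop is at $i$ with probability $w_i$. With probability $1-q$ there are no stops.
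3. A stop at $i$ has depth $j$ with probability $c_{ij}^2/v_i$, independently of the other choices.
4. After a stop at $i$, the next is at $i'\ne i$ with probability $M_{ii'}=w_{i'}/(1-w_i)$. Otherwise the itinerary ends. We set $M_{ii}=0$.

With $c_\omega=\prod_lc_{i_lj_l}$, multiplying these probabilities gives
$$\mathbb P(\omega)=\frac{1-q}{n}\,c_\omega^2 . \tag{2}$$

A stretch of consecutive operations at a node, excluding its read, *covers depth $j$* if it contains an SO operation or at least $j$ operations. A schedule *serves* $\omega$ if there are stretches $I_l$ at nodes $i_l$, covering depths $j_l$, such that
$$\mathrm{read}(i_0)\prec I_1\prec\cdots\prec I_k\prec\mathrm{output}.$$
Here $I\prec I'$ means that the last operation of $I$ precedes the first of $I'$.

### 4.3 Node Level Update

**Algorithm 1** Update at node $i$ for a given schedule.

> Set $z_i^0=Y_i^0=0$ and $t_0=0$. For operations $t=1,2,\dots$:
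>
> 1. Let $z_i^t$ be the sum of all available $b_{i'}$ and the latest available $Y_{i'}$ from each $i'\ne i$.
> 2. If the operation is SO, set $t_0=t$ and $Y_i^t=h(H_i+\mu_iI)^{-1}z_i^t-z_i^t$.
> 3. If it is FO, set $Y_i^t=Y_i^{t_0}+\sum_{s=t_0+1}^{t}u_{i,t-s+1}(H_i)\,(z_i^s-z_i^{s-1})$.
>
> **Output:** $h^{-1}$ times the sum of all available $b_i$ and the latest available $Y_i$ from each node.

If earlier matrix-vector products are stored, step 3 needs one new product for each $s$, all in one batch. For ridge regression, a single gradient per FO operation suffices (Appendix D.3).

## 5 OPTIMALITY ANALYSIS

Some limit on records is necessary, since otherwise the nodes could exchange their Hessians.

**Assumption 2 (Subquadratic budget).** *We have $Q\ge1$, $B\ge d\log d$ and $BQ=o(d^2)$.*

**Theorem 1 (Exact error of a schedule).** *Under Assumptions 1 and 2, the optimal limiting relative squared error of every schedule is*
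$$\mathcal E(\sigma)=\mathbb P(\sigma\text{ does not serve the random itinerary}).$$
*More precisely:*

*(a) For every algorithm with schedule $\sigma$ and every $\epsilon>0$,*
$$\mathbb P\big(\|\hat x-x^\star\|^2<(\mathcal E(\sigma)-\epsilon)\|x^\star\|^2\big)\to0 .$$

*(b) Algorithm 1 uses $Q=O(1)$ and $B=O(d\log d)$, and its relative squared error converges in probability to $\mathcal E(\sigma)$.*

The proof is in Appendices A–C. Since part (a) holds with probability tending to one, it also applies to online selection.

**Corollary 1 (Online selection).** *Fix finitely many schedules and an algorithm for each. Let any rule, even one that sees all inputs, select one of their outputs. Its relative squared error is at least $\min_\sigma\mathcal E(\sigma)-o_{\mathbb P}(1)$.*

This follows by a union bound. A selector running synchronized rounds within a fixed time budget has this form: the algorithm for each mode sequence is obtained by forcing that sequence. In this model, an online selector therefore cannot improve on the best schedule computed in advance from the spectra.

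## 6 THE VALUE OF SWITCHING

We now use synchronized rounds. Let $\rho$ be the Perron eigenvalue of $M$. Theorem 1 gives error $w^\top M^k\mathbf 1$ after $k$ SO rounds, so $\beta_{\rm SO}=\ln(1/\rho)/C$.

### 6.1 Nodes With a Common Spectrum

Let $e_t=\mathcal E(t\text{ FO rounds})/q$ be the optimal first-order error curve, normalized so that $e_0=1$.

**Theorem 2 (Restart law).** *Suppose all $\nu_i$ are equal, and take the symmetric solution of (1).*

*(a) If $k$ SO rounds separate FO runs of lengths $t_0,\dots,t_k\ge0$, then*
$$\mathcal E(\sigma)=q\,\rho^k\prod_{l=0}^ke_{t_l}.$$

*(b) The optimal exponent is*
$$\beta^\star=\sup_{t\ge0}\frac{\ln\big(1/(\rho e_t)\big)}{t+C}. \tag{3}$$

*(c) There is a cost $C>1$ with $\mathcal G>1$ if and only if $e_t<\exp(-\beta_{\rm FO}t)$ for some $t$.*

An SO round thus has two effects. It multiplies the error by $\rho$, and it returns the first-order curve to its beginning. Switching can pay exactly when that curve has a transient faster than its eventual rate. Equation (3) scores a block of $t$ FO rounds and one SO round, and it shows that periodic schedules approach the optimum.

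**Theorem 3 (Largest gain).** *For arbitrary spectra, $\mathcal G\le C$. For every $C>1$ the supremum of $\mathcal G$ is $C$, even for two nodes with a common spectrum.*

The extremal spectra have two clusters and a small, widely spread remainder. FO rounds resolve the clusters, and occasional SO rounds remove the error that accumulates on the remainder.

### 6.2 Ridge Regression

Let $\nu_i$ be the limiting spectrum of $mI+A_i^\top A_i/d$, where $A_i$ has $\gamma_id$ standard Gaussian rows. This is a shifted Marchenko–Pastur law. Put $\Gamma=\sum_i\gamma_i$. Appendix D.3 shows that
$$h=nm+\frac{\Gamma h}{1+h},\qquad w_i=\frac{\gamma_i}{(1+h)^2},\qquad \beta_{\rm FO}=\ln\frac1q. \tag{4}$$

**Theorem 4 (Switching and data imbalance).** *For these spectra,*
$$\beta^\star=\sup_{k\ge0}\frac{-\ln(w^\top M^k\mathbf 1)}{1+kC}. \tag{5}$$

*(a) If all $\gamma_i$ are equal, then $\mathcal G=1$ for every $C$. Moreover, pure FO is optimal whenever $C\ge n/(n-1)$.*

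*(b) Otherwise, alternating FO and SO strictly beats both pure modes at the break-even cost $C=\ln\rho/\ln q>1$.*

*(c) For every $C>1$, the supremum of $\mathcal G$ over ridge spectra is $2C/(C+1)$.*

Table 1 evaluates these formulas on an example.

**Table 1:** Error exponent per unit time for $n=2$, $m=1/16$, $\Gamma=9/8$ and $C=2$. Larger is faster.

| Data split | Pure FO | Pure SO | Alternating |
|---|---|---|---|
| 1 : 1 | **0.693** | 0.549 | 0.597 |
| 9 : 1 | 0.693 | 0.786 | **0.913** |
| 99 : 1 | 0.693 | 1.328 | **1.636** |

## 7 CONCLUSIONS

On randomly rotated quadratics, the best error attainable by an FO/SO schedule is the probability that it leaves a random itinerary unfinished. Switching can beat every single-mode algorithm, through either a fast first-order transient or an imbalance between nodes.

The results assume known spectra, independent eigenbases and independent linear terms. The dimension tends to infinity before the accuracy tends to zero. FO operations cannot reuse a stored dense factorization. A node that keeps one is modeled by marking its later operations SO, with shorter durations. Theorem 1 covers this case and sparse networks, while Theorems 2–4 use the runtime model of Section 3.3.

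## A EXPANSION OF THE MINIMIZER

### A.1 Proof of Lemma 1

For $\mu\ge0$, the continuous function
$$g_i(\mu)=\Big(\int(\lambda+\mu)^{-1}d\nu_i\Big)^{-1}-\mu$$
takes values in $[m,L]$. Brouwer's theorem on $[(n-1)m,(n-1)L]^n$ gives a solution of $\mu_i=\sum_{i'\ne i}g_{i'}(\mu_{i'})$. Then $h=\sum_ig_i(\mu_i)$ satisfies (1). For equal spectra, the same argument in one variable gives a symmetric solution.

For any positive solution put $h_i=h-\mu_i=g_i(\mu_i)>0$, so that $\sum_ih_i=h$. On $[m,L]$ we have $-1<u_i<h_i/\mu_i$. Integrating $(u_i+1)(h_i/\mu_i-u_i)>0$ gives $v_i<h_i/\mu_i$. Hence $w_i<h_i/h$ and $q<1$. ∎

### A.2 Words and Coordinates

We use asymptotic freeness in the following form (Voiculescu, 1991; Collins & Śniady, 2006, for the orthogonal group). Suppose $k\ge1$, consecutive indices $i_l$ differ, and the polynomials $\phi_l$ satisfy $\int\phi_l\,d\nu_{i_l}=0$. Then
$$d^{-1}\operatorname{tr}\big[\phi_k(H_{i_k})\cdots\phi_1(H_{i_1})\big]\to0\quad\text{in probability}. \tag{6}$$
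Uniform approximation on $[m,L]$ extends (6) to continuous $\phi_l$.

A *word* is a vector $\phi_k(H_{i_k})\cdots\phi_1(H_{i_1})b_{i_0}$ with such indices and functions, where $k=0$ is allowed. Its *coordinate* at an itinerary with the same origin and nodes is $\prod_l\int\phi_lp_{i_lj_l}\,d\nu_{i_l}$. Its other coordinates are zero. We extend coordinates linearly to finite combinations of words with fixed coefficients. In particular,
$$\xi_\omega=p_{i_kj_k}(H_{i_k})\cdots p_{i_1j_1}(H_{i_1})b_{i_0}$$
has coordinate one at $\omega$ and zero elsewhere.

**Lemma 2.** *Inner products of combinations of words converge in probability to the $\ell^2$ inner products of their coordinates. This remains true when $x^\star$ is included and assigned the coordinates $c_\omega/h$.*

*Proof.* Let $A$ be a matrix of bounded norm independent of the $b_i$. Conditional on $A$, the variable $b_i^\top Ab_{i'}$ has mean $\mathbf 1_{i=i'}\operatorname{tr}A/d$ and variance $O(1/d)$. Inner products of words therefore reduce to normalized traces.

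If the last nodes of two words differ, or exactly one word has no factors, (6) gives limit zero. If both end at node $i$, with functions $\phi$ and $\psi$, split $\phi\psi$ into its $\nu_i$-mean and a centered function. The centered part contributes zero by (6). Induction on the length and Parseval's identity prove the first claim.

For the second, define
$$X^0=b,\qquad X_i^0=0,\qquad X_i^{k+1}=u_i(H_i)(X^k-X_i^k),\qquad X^{k+1}=\sum_iX_i^{k+1}.$$
Then $X^k$ has coordinates $c_\omega$ on itineraries with $k$ stops and zero elsewhere. Since $(H_i+\mu_iI)u_i(H_i)=h_iI-H_i$,
$$(H_i+\mu_iI)(X_i^{k+1}-X_i^k)=(h_iI-H_i)X^k-hX_i^k .$$
Summed over $i$, the right side is $hb-HX^0$ for $k=0$ and $-HX^k$ for $k\ge1$. Telescoping gives
$$x^\star-\frac1h\sum_{l=0}^kX^l=\frac1hH^{-1}\sum_i(H_i+\mu_iI)X_i^{k+1}.$$
By the first claim, $\sum_i\|X_i^{k+1}\|^2$ converges to the sum of $c_\omega^2$ over itineraries with $k+1$ stops. By (2), that sum tends to zero as $k\to\infty$. Letting first $d$ and then $k$ tend to infinity proves the second claim. ∎

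## B PROOF OF THEOREM 1(b)

Say that a read *completes* the itinerary with that origin and no stops. Say that an operation completes a nonempty itinerary if the stretches of Section 4.2 can be chosen to end at or before that operation, on the same node. The output event plays no role in this definition.

We prove by induction along $\prec$ that $Y_i^t$ is a combination of words ending at node $i$, with coordinate $c_\omega$ if operation $t$ of node $i$ completes $\omega$, and zero otherwise.

By the induction hypothesis, $z_i^s$ has coordinate $c_\omega$ exactly when $\omega$ does not end with a stop at $i$ and is completed by a read or operation preceding operation $s$ of node $i$. The increment $z_i^s-z_i^{s-1}$ selects the itineraries for which $s$ is the first such index.

Append a stop $(i,j)$ to one of these itineraries. Operation $t$ completes the result exactly when the stretch $s,\dots,t$ covers depth $j$, that is, when $s\le t_0$ or $j\le t-s+1$. Algorithm 1 applies $u_i(H_i)$ to the increments with $s\le t_0$ and $u_{i,t-s+1}(H_i)$ to the others. This proves the induction step.

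The output therefore has coordinates $c_\omega/h$ on served itineraries and zero elsewhere. Lemma 2 and (2) give the stated limit. The algorithm consists of a fixed number of bounded linear maps. Storing its vectors with $O(\log d)$ bits per entry thus changes the output by $o(1)$. ∎

## C PROOF OF THEOREM 1(a)

We show that every output is asymptotically orthogonal to $\xi_\omega$ when $\omega$ is not served. We write $P_K$ for the orthogonal projection onto a subspace $K$.

### C.1 Gradient Queries Without Stored Information

In Sections C.1 and C.2 we fix one node and drop its index, so that $H=R\Lambda R^\top$ denotes its local Hessian. Fix a depth $j$, a norm bound $A_0$ and $\epsilon>0$.

A *search* consists of a vector $y$ with $\|y\|\le A_0$ and a deterministic procedure. The procedure makes at most $j-1$ adaptive batches of at most $Q$ products with $H$. It then returns a subspace $U$ of dimension at most $D$. The search *succeeds* if $\|P_Up_j(H)y\|>\epsilon$.

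**Lemma 3.** *There are $\delta,c>0$ such that the following holds for large $d$. Let $R$ be Haar conditioned on the restriction of $R^\top$ to a subspace $K$. If $\dim K$, $Q$ and $D$ are at most $\delta d$, and $\|P_Ky\|\le\delta$, then the search succeeds with probability at most $e^{-cd}$.*

*Proof.* Implied constants do not depend on $\delta$ or $d$. For $g\sim N(0,I/d)$, a symmetric matrix $A$ of bounded norm and $\delta\le1$, Bernstein's inequality gives
$$\mathbb P\big(|g^\top Ag-d^{-1}\operatorname{tr}A|>\delta\big)\le2e^{-c'\delta^2d}. \tag{7}$$
We apply (7) a bounded number of times and work outside the exceptional events.

*Exposing the rotation.* At each stage, $R^\top$ is known as an isometry from one subspace onto another, and it is uniformly distributed between their orthogonal complements. Call the second subspace the *exposed image*. Initially it is $\widehat K=R^\top K$.

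To evaluate $R^\top$ on a new orthogonal direction, project a fresh Gaussian vector onto the complement of the exposed image and normalize it. Evaluations of $R$ are generated in the symmetric way with independent randomness.

First expose $R^\top y$, using a Gaussian vector $g$. By (7), $\|g\|^2=1+O(\delta)$ and $\|P_{\widehat K}g\|^2=O(\delta)$. Hence
$$\big\|R^\top y-\|P_{K^\perp}y\|\,g\big\|=O(\sqrt\delta). \tag{8}$$

For each batch, first expose $R^\top x$ for all its queries $x$. Then expose all the answers $R(\Lambda R^\top x)$. Take the Gaussian vectors for the first phase from a pool of $(j-1)Q$ vectors drawn in advance, and let $G$ be their span.

Each batch raises the power of $\Lambda$ in the exposed image by at most one. The final exposed image therefore satisfies
$$\widehat K'\subseteq\operatorname{span}\{p_a(\Lambda)g:a<j\}+\mathcal N,\qquad \mathcal N=\sum_{a<j}\Lambda^a(\widehat K+G).$$
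The space $\mathcal N$ is independent of $g$ and has dimension $O(\delta d)$.

*The target is almost unexposed.* Put $t_a=p_a(\Lambda)g$ for $0\le a\le j$. Equation (7) and convergence of the spectral law give
$$\langle t_a,t_{a'}\rangle=\mathbf 1_{a=a'}+O(\delta),\qquad\|P_{\mathcal N}t_a\|^2=O(\delta).$$
The vectors $P_{\mathcal N^\perp}t_a$ thus have Gram matrix $I+O(\delta)$. For small $\delta$, this implies $\|P_{\widehat K'}t_j\|=O(\sqrt\delta)$. By (8), the vector $\psi=p_j(\Lambda)R^\top y$ also satisfies $\|P_{\widehat K'}\psi\|=O(\sqrt\delta)$.

*The unexposed part misses $U$.* Given everything generated so far, $U$ and $\psi$ are fixed. The vector $R(I-P_{\widehat K'})\psi$ is uniform on a sphere of bounded radius in a subspace of dimension at least $d/2$. By (7), its projection onto $U$ has norm $O(\sqrt\delta)$.

Since $p_j(H)y=R\psi$, we obtain $\|P_Up_j(H)y\|=O(\sqrt\delta)$. Choose $\delta$ to make this at most $\epsilon$, and then choose $c$ to absorb the exceptional probabilities. ∎

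### C.2 Gradient Queries After an SO Operation

Stored information restricts $R$ to a subset of the orthogonal group. The next lemma bounds its usefulness for an independently chosen vector.

**Lemma 4.** *Let $R$ be uniform on a set of Haar measure at least $e^{-S}$. Choose a search at random, independently of $R$. Put $N=2jQ$, and let $r\ge1$ be an integer with $rN\le\delta d$. If $D\le\delta d$ and $d$ is large, then*
$$\mathbb P(\text{success})\le\frac{S+r}{cdr}+\frac1{\delta^2}\max_{\dim K\le rN}\mathbb E\|P_Ky\|^2. \tag{9}$$

*Proof.* Run $r$ independent copies of the search on the same $R$. Let $K_l$ be spanned by the queries, the answers, and the vectors $y$ and $p_j(H)y$ of the first $l$ runs. Then $\dim K_l\le lN$. Let $\chi_l$ indicate that run $l$ succeeds and that its vector $y^{(l)}$ satisfies $\|P_{K_{l-1}}y^{(l)}\|\le\delta$.

Suppose first that $R$ is Haar, and fix the $r$ searches. The vectors spanning $K_l$ are obtained by successive evaluations of $R$ or $R^\top$. Given those evaluations, $R$ is Haar conditioned on $R^\top|_{K_l}$, and $\chi_1,\dots,\chi_l$ are determined. By Lemma 3, the conditional expectation of $e^{cd\chi_{l+1}}$ is at most $2$. Thus
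$$\mathbb E\exp\Big(cd\sum_l\chi_l\Big)\le2^r.$$

Restricting $R$ to the given set increases this bound by a factor of at most $e^S$. Jensen's inequality gives $\sum_l\mathbb E\chi_l\le(S+r)/(cd)$ under the restricted law.

Under that law, all runs have the same success probability, and $y^{(l)}$ is independent of $K_{l-1}$. Markov's inequality bounds $\mathbb P(\|P_{K_{l-1}}y^{(l)}\|>\delta)$ by the last term of (9). Averaging over $l$ completes the proof. ∎

### C.3 Induction Along an Unserved Itinerary

It suffices to treat deterministic algorithms. For each $d$, we can fix a seed for which the probability in Theorem 1(a) is at least its average over seeds.

A *board* is a fixed-length list of finitely valued entries, each a function of earlier entries and one specified input among the $R_i,b_i$. The event that a board takes a given value is a product set. Conditional on that value, the inputs remain independent, and each follows its original law restricted to its factor.

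A uniformly bounded random vector $y$ is *hidden from* a board $\Pi$ if, for every sequence $D=o(d)$,
$$\mathbb E\Big[\max_{\dim K\le D}\mathbb E\big[\|P_Ky\|^2\mid\Pi\big]\Big]\to0 .$$

Fix an unserved itinerary $\omega$ with $k$ stops. Put $y_0=b_{i_0}$. Let $y_l$ be $p_{i_lj_l}(H_{i_l})y_{l-1}$ with entries rounded to multiples of $1/d$. These vectors are uniformly bounded and take $e^{O(d\log d)}$ values. Also, $\|y_k-\xi_\omega\|=O(d^{-1/2})$.

**Cutting the schedule.** Let $\mathcal D_k$ consist of the reads and operations preceding the output. For $l=k,\dots,1$, consider the operations of node $i_l$ in $\mathcal D_l$. Let $o_l$ be the first operation of their shortest final stretch that covers depth $j_l$, and set $\mathcal D_{l-1}=\{o:o\prec o_l\}$. If there is no such stretch, leave $o_l$ undefined and set $\mathcal D_{l-1}=\emptyset$.

These sets are nested and closed under predecessors. They have two further properties.

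1. Apart from its read and $o_l$, node $i_l$ has at most $j_l-1$ operations in $\mathcal D_l\setminus\mathcal D_{l-1}$, and all of them are FO.
2. The read of $i_0$ is not in $\mathcal D_0$. Otherwise every $o_l$ would exist, and the chosen stretches would serve $\omega$.

Let $\Pi_l$ be the board consisting of the records in $\mathcal D_l$, followed by $y_0,\dots,y_{l-1}$. We claim that **$y_l$ is hidden from $\Pi_l$**.

**Base case.** By property 2, $b_{i_0}$ is independent of $\Pi_0$. The claim follows from $\mathbb E\|P_Kb_{i_0}\|^2=\dim K/d$.

**Induction step.** Write $i=i_l$. Let $\Pi'$ be $\Pi_{l-1}$ together with the record of $o_l$, if it exists. Given $\Pi_{l-1}$, this record depends only on $R_i$. The vector $y_{l-1}$ depends only on a different input: $R_{i_{l-1}}$ if $l>1$, and $b_{i_0}$ if $l=1$. The two are conditionally independent, so $y_{l-1}$ is hidden from $\Pi'$.

Choose $S=\Theta(B)$ such that $\Pi'$ takes at most $e^{S/2}$ values. With probability at least $1-e^{-S/2}$, its value $\pi$ has probability at least $e^{-S}$. Conditional on such a value, $R_i$ is uniform on a set of Haar measure at least $e^{-S}$. It is also independent of the collection $Z$ of all other inputs.

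Let $U(\Pi_l)$ be any choice of subspace of dimension at most $D=o(d)$. Assign the zero subspace to boards of probability zero. By property 1, someone who knows $\pi$ and $Z$ can compute $\Pi_l$ using at most $j_l-1$ batches of products with $H_i$. Conditional on $\pi$, the variable $Z$ therefore defines a search independent of $R_i$, with vector $y_{l-1}$ and output $U(\Pi_l)$.

Apply Lemma 4 with $r=\lceil\sqrt{B/Q}\rceil$. Assumption 2 gives
$$rN=O(\sqrt{BQ}+Q)=o(d),\qquad \frac{S}{dr}=O\Big(\frac{\sqrt{BQ}}d\Big)=o(1).$$
Average (9) over $\pi$. The first term tends to zero by these estimates. The second tends to zero because $y_{l-1}$ is hidden from $\Pi'$.

Since $\epsilon$ was arbitrary, $\|P_{U(\Pi_l)}y_l\|\to0$ in probability. Boundedness gives convergence in mean square. Taking $U$ to be the maximizing subspace in the definition of hiddenness proves the claim.

### C.4 Error Bound

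Since $\|x^\star\|\le1/m$, projecting $\hat x$ onto the ball of radius $1/m$ cannot increase its error. We may therefore assume that $\hat x$ is bounded. It is a function of $\Pi_k$, so the claim with $D=1$ gives $\langle\hat x,\xi_\omega\rangle\to0$ in probability for every unserved $\omega$.

Take any finite set of unserved itineraries. Summing over this set, put $\zeta=\sum c_\omega\xi_\omega$ and $s=\sum c_\omega^2$. Lemma 2 gives
$$\|\zeta\|^2\to s,\qquad \langle x^\star-\hat x,\zeta\rangle\to s/h,\qquad \|x^\star\|^2\to\frac n{h^2(1-q)} .$$
By Cauchy–Schwarz, the relative squared error is at least $(1-q)s/n-o_{\mathbb P}(1)$. By (2), the quantity $(1-q)s/n$ approaches the probability of an unserved itinerary as the finite set grows. ∎

## D PROOFS OF THE SWITCHING RESULTS

In synchronized rounds it is optimal to serve each stop as early as possible. Each round then acts on the first unfinished stop. An FO round lowers its remaining depth by one, and an SO round finishes it. By Theorem 1, $\mathcal E(\sigma)$ is the probability that an unfinished stop remains.

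### D.1 Proof of Theorem 2

For equal spectra, the depths are independent copies of one variable $J$. The itinerary is nonempty with probability $q$, and each stop is followed by another with probability $\rho=(n-1)v_1$.

Starting from a new stop, the itinerary remains unfinished after $t$ FO rounds with probability $e_t$. A subsequent SO round finishes the current stop. Another stop follows with probability $\rho$, and the process starts afresh. This proves (a).

Repeating a block of $t$ FO rounds and one SO round attains the corresponding ratio in (3). Conversely, let $\beta$ be the supremum in (3). Then $\rho e_t\ge e^{-\beta(t+C)}$ for all $t$. By (a), a schedule of duration at most $T$ has error at least $(q/\rho)e^{-\beta(T+C)}$. This proves (b).

For (c), suppose first that $e_t\ge\exp(-\beta_{\rm FO}t)$ for all $t$. The numerator in (3) is then at most $C\beta_{\rm SO}+t\beta_{\rm FO}$, so $\mathcal G=1$.

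Now suppose that this inequality fails at some $t$. Each round finishes at most one stop, so $e_t\ge\rho^t$, and hence $\beta_{\rm FO}<\ln(1/\rho)$. Applying Theorem 1(a) to gradient descent shows that $\beta_{\rm FO}>0$. At $C=\ln(1/\rho)/\beta_{\rm FO}>1$ the two pure exponents agree, and the block with this $t$ exceeds both. ∎

### D.2 Proof of Theorem 3

A schedule of duration at most $T$ has at most $T$ rounds. Its error is at least that of $\lfloor T\rfloor$ SO rounds. Hence $\beta^\star\le\ln(1/\rho)=C\beta_{\rm SO}$.

For sharpness, take $n=2$, $L>2$ and
$$\nu=\frac{1-p}2(\delta_{1/2}+\delta_2)+p\,\nu',$$
where $\nu'$ is log-uniform on $[1/L,L]$. This law is invariant under $\lambda\mapsto1/\lambda$. Thus $\mu_1=\mu_2=1$ and $h=2$ solve (1), and $u(\lambda)=(1-\lambda)/(1+\lambda)$. The depth satisfies
$$\mathbb P(J>t)=\frac1v\min_{\deg P\le t}\int(u-P)^2d\nu. \tag{10}$$

**Pure FO.** Write $u-P=2r(\lambda)/(1+\lambda)$. Then $\deg r\le t+1$ and $r(-1)=1$. The extremal property of Chebyshev polynomials gives
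$$\max_{[1,L]}|r|\ge\vartheta^{t+1},\qquad\vartheta=\frac{\sqrt{L+1}-\sqrt2}{\sqrt{L+1}+\sqrt2}.$$
Expanding in Legendre polynomials and applying Cauchy–Schwarz gives
$$\max_{[1,L]}r^2\le\frac{(t+2)^2}{L-1}\int_1^Lr^2\,d\lambda .$$
The density of $\nu'$ is bounded below on $[1,L]$. Therefore
$$e_t\ge\mathbb P(J>t)\ge c_{p,L}\frac{\vartheta^{2t}}{(t+2)^2}$$
for some $c_{p,L}>0$. It follows that $\beta_{\rm FO}\le2\ln(1/\vartheta)$ for every $p>0$. Fix $L$ large enough that this is less than $(\ln9)/C$.

**Pure SO and switching.** Let $p\to0$. Since $u=\pm1/3$ at the two atoms, $\rho=v\to1/9$ and $\beta_{\rm SO}\to(\ln9)/C$.

In (10), take the affine function that agrees with $u$ at both atoms. This gives $\mathbb P(J>1)=O(p)$. For each fixed $t$,
$$e_t\le\rho^t+t\,\mathbb P(J>1)\to9^{-t}.$$
Equation (3) yields
$$\liminf_{p\to0}\beta^\star\ge\sup_t\frac{(t+1)\ln9}{t+C}=\ln9 .$$
Hence $\mathcal G\to C$. ∎

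### D.3 Proof of Theorem 4

**Depth distribution.** Fix a node, drop its index, and put $\alpha=m+\gamma+1$. The orthonormal polynomials of the shifted Marchenko–Pastur law satisfy the standard recurrence
$$\lambda p_0=(\alpha-1)p_0+\sqrt\gamma\,p_1,\qquad \lambda p_j=\sqrt\gamma\,p_{j-1}+\alpha p_j+\sqrt\gamma\,p_{j+1}\quad(j\ge1).$$
Set $c_0=1$ and compare coefficients in $(\lambda+\mu)(1+u)=h$. This gives
$$\alpha-1+\mu+\sqrt\gamma\,c_1=h,\qquad\sqrt\gamma\,(c_{j-1}+c_{j+1})+(\alpha+\mu)c_j=0\quad(j\ge1).$$

Since $\alpha+\mu>2\sqrt\gamma$, the square-summable solution is $c_j=(-\theta)^j$, where $0<\theta<1$ and $\sqrt\gamma(\theta+\theta^{-1})=\alpha+\mu$. The first equation then gives $\theta=\sqrt\gamma/(1+h)$. Consequently,
$$w=\theta^2=\frac\gamma{(1+h)^2},\qquad\mathbb P(J>j)=w^j,\qquad h-\mu=m+\frac{\gamma h}{1+h}.$$
Summing the last identity over nodes proves the equation for $h$ in (4).

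**One gradient per operation.** Put $\eta=1/(1+h)$. Multiplying the polynomial recurrence by the coefficients and summing gives
$$u_{r+1}=-\eta(\lambda-\alpha)(1+u_r)-\eta-w(1+u_{r-1}),\qquad u_0=0,\quad u_{-1}=-1 .$$
The same identity holds with every $u_r$ replaced by $u$. By linearity, step 3 of Algorithm 1 becomes
$$Y_i^t=-\eta(H_i-\alpha_iI)(z_i^t+Y_i^{t-1})-\eta z_i^t-w_i(z_i^{t-1}+\widetilde Y).$$
Here $\widetilde Y=Y_i^{t-1}$ if the previous operation was SO, and $\widetilde Y=Y_i^{t-2}$ otherwise, with $Y_i^{-1}=0$.

**Error of a schedule.** Geometric depths are memoryless. During an FO round, an unfinished stop at $i$ persists with probability $w_i$. It is replaced by a stop at $i'\ne i$ with probability $(1-w_i)M_{ii'}=w_{i'}$. An FO round thus has transition matrix $\mathbf 1w^\top$, while an SO round has transition matrix $M$.

Put $a_k=w^\top M^k\mathbf 1$. If $r$ FO rounds separate SO runs of lengths $k_0,\dots,k_r\ge0$, then
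$$\mathcal E(\sigma)=\prod_{l=0}^ra_{k_l}.$$
Since $a_0=q$, we have $\beta_{\rm FO}=\ln(1/q)$. The block argument of Appendix D.1 proves (5).

**Part (a).** For equal sample sizes, $a_k=q\rho^k$ with $\rho=(n-1)q/(n-q)$. Every ratio in (5) is then a weighted average of $\beta_{\rm FO}$ and $\beta_{\rm SO}$, so $\mathcal G=1$. Bernoulli's inequality gives
$$\frac1\rho=1+\frac n{n-1}\Big(\frac1q-1\Big)\le q^{-n/(n-1)}.$$
Thus $\beta_{\rm SO}\le\beta_{\rm FO}$ when $C\ge n/(n-1)$.

**Part (b).** The row sums of $M$ are $s_i=1-(1-q)/(1-w_i)<q$. Hence $\rho<q$, and the break-even cost exceeds one.

The matrix $M$ is self-adjoint for the weights $w_i(1-w_i)$. Its Rayleigh quotient at $\mathbf 1$ gives
$$\rho\ge\frac{\sum_iw_i(1-w_i)s_i}{\sum_iw_i(1-w_i)}>\frac{\sum_iw_is_i}{\sum_iw_i}=\frac{a_1}q .$$
The strict step is Chebyshev's sum inequality, since $s_i$ increases strictly with $1-w_i$ and the $w_i$ are not all equal. Therefore $a_1<q\rho$. At the break-even cost,
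$$\frac{\ln(1/a_1)}{1+C}>\beta_{\rm FO}=\beta_{\rm SO}.$$

**Part (c).** Let $M\psi=\rho\psi$, with $\psi>0$ and $w^\top\psi=1$. The eigenvalue equation gives
$$\psi_i=\frac1{\rho+(1-\rho)w_i}\le\frac1\rho .$$
Hence $a_k\ge\rho\,w^\top M^k\psi=\rho^{k+1}$. For $k\ge1$, the ratio in (5) is therefore at most
$$\frac{k+1}{1+kC}\ln\frac1\rho\le\frac{2C}{C+1}\,\beta_{\rm SO}.$$
For $k=0$ it equals $\beta_{\rm FO}$. This proves the upper bound.

For sharpness, take $n=2$ and let $\gamma_2\to0$ with $m$ and $\Gamma$ fixed. Then $q$ is fixed, while $\rho^2=v_1v_2=\Theta(\gamma_2)$ and $a_1=\Theta(\gamma_2)$. Pure SO has exponent $(1+o(1))\ln(1/\gamma_2)/(2C)$, which eventually exceeds $\beta_{\rm FO}$. Alternation has exponent $(1+o(1))\ln(1/\gamma_2)/(1+C)$. The ratio of the latter to the former tends to $2C/(C+1)$. ∎
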